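# Random Gauss-Seidel Iterations and Asynchronous ADMM from All Starting Points at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Gauss-Seidel iterations of a firmly non-expansive operator converge almost surely from each given starting point. We ask whether a typical activation sequence works for all starting points at once. In general it does not: we build a strict contraction in finite dimension for which almost every activation sequence admits a starting point whose orbit diverges exponentially. This cannot happen when the blocks have dimension at most two, whatever their number, nor for larger blocks under an explicit relaxation. The proof uses the concavity of entropy power and requires no smoothness of the operator. As an application, the asynchronous ADMM with pairwise activations and smooth strongly convex scalar costs converges almost surely at a linear rate, uniformly over bounded sets of initial values, on every connected graph.

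## I. Introduction

Let $\mathsf S$ be a firmly non-expansive operator with a fixed point on a Euclidean space $\mathsf Y=\mathsf Y_1\times\dots\times\mathsf Y_L$. Given a relaxation parameter $\alpha\in(0,1]$ and a *schedule* $(\xi^k)_{k\ge1}$ of indices, consider the iterations

$$\zeta^{k+1}_\ell=\begin{cases}\zeta^k_\ell+\alpha\,(\mathsf S_\ell(\zeta^k)-\zeta^k_\ell)&\text{if }\ell=\xi^{k+1},\\ \zeta^k_\ell&\text{otherwise.}\end{cases}\tag{1}$$

For $\alpha=1$ and an i.i.d. schedule, Iutzeler, Bianchi, Ciblat and Hachem [1] proved that, for every $\zeta^0$, the iterates converge almost surely to a fixed point. From this they derived an asynchronous Alternating Direction Method of Multipliers (ADMM). The null set in their theorem may depend on $\zeta^0$. *Can one null set serve for all starting points?*

The question arises when a schedule is drawn once and reused, as with a shared seed or a stored table of time slots. A warm start computed from earlier runs then depends on the schedule. For affine $\mathsf S$ the answer is yes, since it suffices to follow an affine basis. For nonlinear $\mathsf S$, each update may expand distances, so convergence need not extend from a countable dense set.

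Three lines of work come close. The first extends [1] to other operators and sampling rules and provides rates [2]–[6], for a starting point independent of the schedule. The second treats cyclic orders, where all starting points are handled together, but with steps that vanish or depend on a strong monotonicity modulus [7]. The third concerns random dynamical systems. Random maps contract uniformly when the mean logarithm of their Lipschitz constants is negative [8], whereas (1) only controls pairs of points in mean square. The gap between one starting point and all of them is known for stochastic flows [9], [11]. The usual positive criteria there need two-point moments of order exceeding the total dimension [10].

**Contributions.** We answer the question negatively, even for strict contractions and for any prescribed $\alpha$ (Theorem 1). We then prove a large deviation bound that holds simultaneously over a ball of starting points, provided the blocks have dimension at most two or $\alpha$ is small enough (Theorem 2). It yields uniform linear convergence under an error bound. It also yields a guarantee for every deterministic normal schedule, in which even the operator may be chosen after the schedule.

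Section II sets the framework and Section III constructs the counterexample. Section IV proves the main result, which Section V applies to ADMM. Section VI discusses pairwise activations and what remains open.

### Notations

The norm of $\mathsf Y$ is $\|\cdot\|$. We set $d=\dim\mathsf Y$ and $m=\max(2,\max_\ell\dim\mathsf Y_\ell)$. Mutual information and relative entropy are written $I$ and $\mathrm{KL}$. We use Kirszbraun's theorem: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

## II. Random Gauss-Seidel Iterations

The following assumption is in force whenever the schedule is random.

**Assumption 1.** The $\xi^k$ are i.i.d. with law $p=(p_\ell)$, and $p_*=\min_\ell p_\ell>0$.

As in [1], we use the weighted norm $|\zeta|^2=\sum_\ell\|\zeta_\ell\|^2/p_\ell$. Let $\Phi(\zeta)$ be the squared weighted distance from $\zeta$ to $\operatorname{fix}(\mathsf S)$, and let $r(\zeta)=\|\zeta-\mathsf S(\zeta)\|$. The function $r$ is $1$-Lipschitz for $|\cdot|$, and $r^2\le\Phi$.

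Put $\mathsf T=\mathsf I+\alpha(\mathsf S-\mathsf I)$ and write (1) as $\zeta^{k+1}=\hat{\mathsf T}_{\xi^{k+1}}(\zeta^k)$. The symbol $\Delta$ denotes the difference between the values at two points. The next lemma is the basic computation of [1], with relaxation.

**Lemma 1.** *With $\nu=(2-\alpha)/\alpha$,*

$$\|\Delta\mathsf T\|^2+\nu\|\Delta(\mathsf I-\mathsf T)\|^2\le\|\Delta\zeta\|^2,\qquad\|\Delta(\mathsf I-\mathsf T)\|\le\alpha\|\Delta\zeta\|.\tag{2}$$

*Each $\hat{\mathsf T}_\ell$ is $p_*^{-1/2}$-Lipschitz for $|\cdot|$, and*

$$\sum_\ell p_\ell\,\Phi(\hat{\mathsf T}_\ell\zeta)\le\Phi(\zeta)-\alpha\,r(\zeta)^2.\tag{3}$$

*Proof.* The inequalities (2) hold because $\mathsf I-\mathsf S$ is firmly non-expansive. They give

$$\sum_\ell p_\ell|\Delta\hat{\mathsf T}_\ell|^2=|\Delta\zeta|^2+\|\Delta\mathsf T\|^2-\|\Delta\zeta\|^2\le|\Delta\zeta|^2-\alpha\|\Delta(\mathsf I-\mathsf S)\|^2 .$$

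The Lipschitz bound follows. For (3), compare $\zeta$ with its nearest fixed point. ∎

The positive results use one more assumption, which does not involve $\mathsf S$.

**Assumption 2.** Either $m=2$, or $\alpha\le\sqrt{p_*}/(5m)$.

## III. Exceptional Starting Points

**Theorem 1.** *For every $\alpha\in(0,1]$ there exist a Euclidean space $\mathsf Y_1\times\mathsf Y_2$, probabilities $p_1,p_2>0$ and a firmly non-expansive strict contraction $\mathsf S$ with $\mathsf S(0)=0$ such that, almost surely, every neighborhood of $0$ contains a point $\zeta^0$ with*

$$\liminf_{k\to\infty}\tfrac1k\log\|\zeta^k\|>0 .$$

The digits of $\zeta^0$ will announce future activation times of block 1, which is rarely active. Block 2 will use each announcement to emit a large pulse at the announced time.

Set $\theta=\alpha/2$ and $b=1-\theta\ge1/2$. We construct a strict contraction $\mathsf N$ with $\mathsf N(0)=0$ and take $\mathsf S=(\mathsf I+\mathsf N)/2$. An update then reads $\zeta_\ell\leftarrow b\zeta_\ell+\theta\mathsf N_\ell(\zeta)$.

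The construction depends on a large integer $J$. In this section a *constant* may depend on $\alpha$, but not on $J$.

### A. A map that reads digits

We first realize a baker's map by small steps. Let $e_0,\dots,e_J$ be the canonical basis of $\mathbb R^{J+1}$, and let $B_j$ be the closed ball of radius $1/4$ around $e_j$. By Kirszbraun's theorem followed by a projection, there is a $2$-Lipschitz map $\chi$ from $\mathbb R^{J+1}$ into its unit ball with $\chi=e_j$ on $B_j$.

Let $\mathsf Y_1=\mathbb R^2\times\mathbb R^{J+1}\times\mathbb R^{J+1}$ and

$$\mathcal W=\{(c,u,s):\|c\|=1,\ \|u\|\le16,\ \|s\|\le2\}.$$

Write $c^+,c^-\ge0$ for the positive and negative parts of the second coordinate of $c$. For an even integer $Q$, let $h=2\pi/Q$ and $c_q=(\cos qh,\sin qh)$. With $\mathrm{rot}_h$ the rotation by $h$, define

$$F(c,u,s)=\bigl(\mathrm{rot}_h\,c,\ \ u+2hc^-(u-\chi(s)),\ \ s+2hc^+(\chi(u)-s)\bigr).$$

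As $Q\to\infty$,

$$\prod_{q<Q}(1-2hc_q^+)\to e^{-4},\qquad\Lambda:=\prod_{q<Q}(1+2hc_q^-)\to e^4 .$$

Take $Q$ so large that $2h\le1$, the first product is at most $1/16$, and $32\le\Lambda\le60$.

Note that $F(c_0,u,s)=(c_1,u,s)$. Suppose $u\in B_j$ and $\|s\|\le2$. During the first half-turn of $c$, the entry $u$ is frozen and $s$ is drawn into $B_j$. During the second, $s$ is frozen and $u-e_j$ is dilated. The iterates therefore stay in $\mathcal W$, and

$$F^{Q-1}(c_1,u,s)=\bigl(c_0,\ e_j+\Lambda(u-e_j),\ s'\bigr),\qquad\|s'\|\le5/4 .\tag{4}$$

If $f$ is bounded by $A$ and $A$-Lipschitz on a subset of $\mathcal W$, then $tw\mapsto tf(w)$, $t\ge0$, is $19A$-Lipschitz on the cone over that subset. Indeed, $|t-t'|\le\|tw-t'w'\|$ and $t'\|w-w'\|\le18\|tw-t'w'\|$.

On $\mathcal W$, the map $(F-\mathrm{id})/h$ is bounded and Lipschitz, uniformly in $Q$ and $J$. We can thus fix a constant $Q$ for which

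$$P(tw)=(b/\theta)\,t\,(F(w)-w)$$

is $1/4$-Lipschitz. Extend $P$ to $\mathsf Y_1$. For $x=tw$ with $w\in\mathcal W$, we have $bx+\theta P(x)=b\,tF(w)$.

### B. Filters that emit a pulse

Let $\mathcal J$ be the set of integers in $[J/2,J]$. For $j\in\mathcal J$, put $a=\lfloor\theta j\rfloor$ and

$$\tau_i=\frac1{4(a-i)}\quad(1\le i<2a,\ i\ne a),\qquad\tau_i=0\ \text{ for the other } i\le J .$$

These are the coefficients of Fejér's classical example in Fourier analysis. Since $|\sum_{k\le n}\sin(k\omega)/k|\le2$, their Fourier transform satisfies $|\hat\tau|\le1$. The Fejér-Riesz theorem provides reals $\tau'_1,\dots,\tau'_J$ with $|\hat\tau|^2+|\hat\tau'|^2=1$.

Consider the shift register with state $v\in\mathbb R^J$, input $v_0$, next state $v^+=(v_0,\dots,v_{J-1})$, and outputs $o(v)=\sum\tau_iv_i$ and $o'(v)=\sum\tau'_iv_i$. Let $E(v)$ be the total energy of both outputs from state $v$ onward, under zero input. By Parseval's identity, a finite input sequence produces an output of the same energy. Comparing the input sequences $(v_J,\dots,v_1)$ and $(v_J,\dots,v_1,v_0)$ gives

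$$E(v^+)+o(v)^2+o'(v)^2=E(v)+v_0^2 .$$

Hence the Euclidean norm $\|v\|^2=E(v)+\sum v_i^2$ satisfies $\|v^+\|^2+o(v)^2\le\|v\|^2+2v_0^2$.

Let $\mathsf Y_2$ be the orthogonal sum of such registers, one for each $j\in\mathcal J$ and each coordinate of $\mathsf Y_1$. Its inputs and outputs lie in $\mathsf U=\mathsf Y_1^{\mathcal J}$. The linear next-state map $\Sigma$ and the output map $O$ satisfy

$$\|\Sigma(y,\upsilon)\|^2+\|Oy\|^2\le\|y\|^2+2\|\upsilon\|^2\qquad(y\in\mathsf Y_2,\ \upsilon\in\mathsf U).\tag{5}$$

An update of block 2 will be $v_i\leftarrow bv_i+\theta\beta v_{i-1}$, with $\beta<1$. Starting from rest, $j$ updates under a constant input $v_0$ give $v_i=\beta^i\,\mathbb P[B\ge i]\,v_0$, where $B\sim\mathrm{Bin}(j,\theta)$. The output is then $H_jv_0$, with $H_j=\sum_i\tau_i\beta^i\,\mathbb P[B\ge i]$.

Comparing harmonic sums with integrals gives $4\sum_{i\le B}\tau_i\ge\log\frac a{1+|B-a|}$. By Jensen's inequality, $H_j\ge\frac14\log\frac a{2+\sqrt j}$ when $\beta=1$. We can therefore choose $\beta=\beta(J)\in[4/5,1)$ so that

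$$H:=\min_{j\in\mathcal J}H_j\to\infty\qquad(J\to\infty).\tag{6}$$

If the input is then switched off, the output after $k$ further updates has modulus at most

$$J\,\mathbb P[\mathrm{Bin}(k,\theta)<J]\,|v_0|\le J2^J(1-\theta/2)^k|v_0|\le4^Je^{-\theta k/2}|v_0|.\tag{7}$$

### C. The operator

Let $\iota_j:\mathsf Y_1\to\mathsf U$ be the inclusion of the $j$th factor. For $w=(c,u,s)\in\mathcal W$ and $t\ge0$, set

- $\varphi(tw)=\kappa\,t\,\iota_j(F(w))$ if $c=c_0$ and $u\in B_j$ with $j\in\mathcal J$;
- $\varphi(tw)=0$ if $c=c_0$ and $u\in B_0$, or if $c\in\{c_1,\dots,c_{Q-1}\}$.

These pieces of $\mathcal W$ are separated by a constant distance. So $\varphi$ is $1/4$-Lipschitz for some constant $\kappa\in(0,1]$. Extend it to $\mathsf Y_1$.

Let $\mathsf H=\mathbb Rc_1\times\mathbb R^{J+1}\times\mathbb R^{J+1}$. The map $\iota_j(x)\mapsto x$ is $\sqrt2$-Lipschitz on $\bigcup_j\iota_j(\mathsf H)$. Extend it to $\psi:\mathsf U\to\mathsf H$.

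Finally, let $\Theta(v,\varrho)=(1-\varrho/\|v\|)_+\,v$ be the soft threshold, which is $1$-Lipschitz in each argument. Define

$$\mathsf N_1(x,y)=P(x)+\tfrac14\Theta\bigl(\psi(Oy),\|x\|\bigr),\qquad\mathsf N_2(x,y)=\beta\,\Sigma(y,\varphi(x)).$$

Then $\mathsf N(0)=0$ and, using (5),

$$\|\Delta\mathsf N_1\|^2\le\tfrac12\|\Delta x\|^2+\tfrac14\|O\Delta y\|^2,\qquad\|\Delta\mathsf N_2\|^2\le\beta^2\bigl(\|\Delta y\|^2-\|O\Delta y\|^2+\tfrac18\|\Delta x\|^2\bigr).$$

Since $\beta^2\ge5/8$, the map $\mathsf N$ is $\beta$-Lipschitz.

### D. Proof of Theorem 1

*Good periods.* Take $p_1=1/J$. For $i\ge0$, let $g_i$ count the activations of block 2 between the $i$th and the $(i+1)$th activation of block 1. The gaps $g_i$ are i.i.d. geometric. With $A=10/\theta$, call $n\ge0$ *good* if

$$g_{nQ}\in\mathcal J\quad\text{and}\quad g_{nQ+1}+\dots+g_{nQ+l}\ge A(J+l)\ \text{ for all }l\ge1 .$$

As $J\to\infty$, we have $\mathbb P[g_0\in\mathcal J]\to e^{-1/2}-e^{-1}$ and $\mathbb P[g_1\ge A(J+1)]\to e^{-A}$. Moreover $\mathbb Ee^{-g_0}\le2/J$, so

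$$\mathbb P[\exists\, l\ge1:\ g_2+\dots+g_{l+1}<Al]\le\sum_{l\ge1}(2e^A/J)^l\to0 .$$

Thus, for large $J$, an index is good with probability at least a constant $\delta>0$. By the ergodic theorem, the good indices almost surely have density at least $\delta$, and block 1 is active with frequency $1/J$. Fix such a schedule. Put $j_n=g_{nQ}$ if $n$ is good, and $j_n=0$ otherwise.

*A modified run.* Fix $t_0>0$ and a sequence $(u_n)$ with $\|u_n-e_{j_n}\|\le1/8$. Run (1) from $x=t_0(c_0,u_0,0)$ and $y=0$, with one modification. Just after the $nQ$th activation of block 1, its value $t(c,u,s)$ is replaced by $t(c,u_n,s)$.

Let $x_i$ be the value of block 1 during gap $i$. We show by induction, for large $J$, that $x_i=t_iw_i$, where $w_i\in\mathcal W$ has first entry $c_{i\bmod Q}$. We also show that $t_{i+1}\ge t_i/2$, and that the $s$-entry of $w_{nQ}$ has norm at most $5/4$.

The registers receive a nonzero input only during the gaps $nQ$ with $n$ good, and this input has norm at most $2t_{nQ}$. By linearity and (7), the inputs received before gap $i$ contribute to $Oy$, at the end of that gap, a vector of norm at most

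$$\sum_{l\ge1}4^Je^{-5(J+l)}\cdot2\cdot2^l\,t_i\le e^{-J}t_i .$$

If $i$ is not of the form $nQ$ with $n$ good, this is all of $Oy$. The threshold term then vanishes, and the update of block 1 returns $b\,t_iF(w_i)$.

If $i=nQ$ with $n$ good, the registers of index $j_n$ have just been fed during exactly $j_n$ updates. Hence

$$\psi(Oy)=t_i\bigl(\kappa H_{j_n}F(w_i)+\epsilon\bigr),\qquad \epsilon\in\mathsf H,\quad\|\epsilon\|\le\sqrt2\,e^{-J}.$$

Since $\|x_i\|\le2t_i$, (6) shows that the threshold multiplies this vector by a number in $[1/2,1]$. Therefore

$$x_{i+1}=t_iM\,\bigl(F(w_i)+\epsilon'\bigr),\qquad M\ge\theta\kappa H/8,\quad \epsilon'\in\mathsf H,\quad\|\epsilon'\|\le e^{-J}.$$

Normalizing the first entry gives $w_{i+1}=(c_1,u_n+\delta_n,s)$ with $\|\delta_n\|\le1/16$ and $\|s\|\le2$, and

$$t_{i+1}\ge G\,t_i,\qquad G=\theta\kappa H/16\ge1 .$$

Set $\delta_n=0$ when $n$ is not good. In both cases (4) applies. The period ends with an $s$-entry of norm at most $5/4$ and, before replacement, with the $u$-entry

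$$e_{j_n}+\Lambda(u_n+\delta_n-e_{j_n}).\tag{8}$$

This completes the induction.

*Removing the modification.* Each $\delta_n$ is a continuous function of $u_0,\dots,u_n$. Since $\Lambda\ge32$, the continuous map

$$(u_n)_n\mapsto\bigl(e_{j_n}+(u_{n+1}-e_{j_n})/\Lambda-\delta_n\bigr)_n$$

sends the product of the closed balls of radius $1/8$ around the $e_{j_n}$ into itself. By the Schauder-Tychonoff theorem it has a fixed point. For that sequence, (8) equals $u_{n+1}$, so the modified run is a true orbit of (1). Along it,

$$\liminf_i\tfrac1i\log t_i\ge(\delta/Q)\log G-\log2 .$$

By (6), the right-hand side is positive for large $J$. Since $\|x_i\|\ge t_i$ and $t_0$ is arbitrary, the theorem follows. ∎

## IV. A Bound for All Starting Points

Assumption 2 holds throughout this section. Balls, Lipschitz constants and standard Gaussian vectors $W,W_1,\dots$ refer to the norm $|\cdot|$. Gaussian vectors are independent of everything else unless a coupling is specified.

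A harmful starting point must carry information on the next activation at a visible scale. Each activation consumes this information, and only expansion can bring more of it up from finer scales. We show that the expansion is too weak to do so. The principle that dependence on the future is paid for by expansion goes back to Ledrappier [15] and Crauel [16].

### A. The effect of one update

Let $Z$ have a finitely supported law $\mu$ on $\mathsf Y$. Define

$$\mathcal I(\mu)=I(Z;Z+W),\qquad\mathcal M_\mu(f)=\mathbb E\bigl|f(Z)-\mathbb E[f(Z)\mid Z+W]\bigr|^2 .$$

With $\pi_\ell$ the projection onto block $\ell$, set

$$b_\ell(\mu)=1+\frac{\mathcal M_\mu(\mathsf T_\ell)-\mathcal M_\mu(\pi_\ell)}m .$$

Since $\mathcal M_\mu(\pi_\ell)\le\mathbb E|\pi_\ell W|^2\le m$, we have $b_\ell(\mu)\ge0$.

We use the following identities ([13] and [14, Th. 2]). Let a random vector $A$ with finitely many values be observed through $Y=(\sqrt{\gamma_i}A_i+W_i)_i$, and let $C=\operatorname{Cov}(A\mid Y)$. For positive $\gamma_i$,

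$$\frac{\partial I(A;Y)}{\partial\gamma_i}=\tfrac12\mathbb E\,C_{ii},\qquad\frac{\partial^2I(A;Y)}{\partial\gamma_i\partial\gamma_j}=-\tfrac12\mathbb E\,C_{ij}^2 .\tag{9}$$

Both $I(A;Y)$ and $\mathbb EC$ are continuous up to $\gamma_i=0$.

The next lemma is a variant of Costa's concavity of entropy power [12]. The block dimension takes the place of the total dimension.

**Lemma 2.** *The law $\hat{\mathsf T}_\ell\mu$ of $\hat{\mathsf T}_\ell(Z)$ satisfies $\mathcal I(\hat{\mathsf T}_\ell\mu)\le\mathcal I(\mu)+\frac m2\log b_\ell(\mu)$.*

*Proof.* For $t\in[0,1]$, observe in independent standard noises the blocks $Z_j$ with $j\ne\ell$, the vector $\sqrt{1-t}\,Z_\ell$, and the vector $\sqrt t\,\mathsf T_\ell(Z)$. Let $\phi(t)$ be the mutual information between $Z$ and these observations. Then $\phi(0)=\mathcal I(\mu)$ and $\phi(1)=\mathcal I(\hat{\mathsf T}_\ell\mu)$.

Let $C$ be the conditional covariance of $(Z_\ell,\mathsf T_\ell(Z))$, and let $\Xi=C^{1/2}\operatorname{diag}(-\mathsf I,\mathsf I)\,C^{1/2}$. By (9),

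$$\phi'=\tfrac12\mathbb E\operatorname{tr}\Xi,\qquad\phi''=-\tfrac12\mathbb E\operatorname{tr}\Xi^2 .$$

The matrix $\Xi$ has at most $m$ positive and at most $m$ negative eigenvalues. If their sums are $a_+$ and $-a_-$, then

$$\operatorname{tr}\Xi^2\ge(a_+^2+a_-^2)/m\ge(\operatorname{tr}\Xi)^2/m .$$

Hence $\phi''\le-\frac2m(\phi')^2$, so $e^{2\phi/m}$ is concave. It follows that

$$e^{2(\phi(1)-\phi(0))/m}\le1+\tfrac2m\phi'(0^+)=b_\ell(\mu).\qquad∎$$

**Lemma 3.** *Let $s=1+p_*/9$ if $m=2$, and $s=m$ otherwise, so that $s>m/2$. Then $\sum_\ell p_\ell\,b_\ell(\mu)^s\le1$.*

*Proof.* Put $\delta_\ell=b_\ell(\mu)-1$ and $t_\ell=(\mathcal M_\mu(\pi_\ell-\mathsf T_\ell)/m)^{1/2}$. Apply (2) to two copies of $Z$ that are conditionally independent given $Z+W$, and take expectations. This gives

$$\sum_\ell p_\ell\delta_\ell\le-\nu\sum_\ell p_\ell t_\ell^2,\qquad\sum_\ell p_\ell t_\ell^2\le\alpha^2 .$$

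In particular $t_\ell\le\alpha/\sqrt{p_*}$. The triangle inequality in $L^2$ gives $|\delta_\ell|\le t_\ell(2+t_\ell)$.

If $m=2$, then $\delta_\ell^2\le9t_\ell^2/p_*$, and

$$(1+\delta_\ell)^s\le(1+\delta_\ell)\bigl(1+(s-1)\delta_\ell\bigr)\le1+s\delta_\ell+t_\ell^2 .$$

Averaging over $\ell$ proves the claim, because $s\nu\ge1$.

Otherwise $|\delta_\ell|\le3t_\ell\le1/m$, and

$$(1+\delta_\ell)^m\le e^{m\delta_\ell}\le1+m\delta_\ell+9m^2t_\ell^2 .$$

Averaging proves the claim, because $\nu\ge9m$. ∎

Call two laws *$\delta$-close* if they admit a coupling with $\mathbb P[|Z-Z'|>\delta]\le\delta$.

**Lemma 4.** *For $\eta>0$ there is $\delta=\delta(\eta,d,p_*)>0$ such that $|b_\ell(\mu)-b_\ell(\mu')|\le\eta$ whenever $\mu$ and $\mu'$ are $\delta$-close.*

*Proof.* By Lemma 1, it suffices to compare $\mathcal M_\mu(f)$ and $\mathcal M_{\mu'}(f)$ for $1$-Lipschitz $f$. Let $Y=Z+W$ and $Y'=Z'+W'$. Define

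$$g(Y')=\mathbb E[f(Z')-f(Y')\mid Y'],\qquad g_A=g\,1_{|g|\le A}.$$

Since $\mathbb E|g(Y')|^4\le\mathbb E|W|^4$, orthogonality shows that the error $\epsilon'=f(Z')-f(Y')-g_A(Y')$ satisfies

$$\mathbb E|\epsilon'|^2\le\mathcal M_{\mu'}(f)+\mathbb E|W|^4/A^2 .$$

The error $\epsilon=f(Z)-f(Y)-g_A(Y)$ satisfies $\mathcal M_\mu(f)\le\mathbb E|\epsilon|^2$.

Given $(Z,Z')$, couple $Y$ and $Y'$ maximally. Outside an event of probability at most $2\delta$, we have $Y=Y'$ and $|\epsilon-\epsilon'|\le\delta$. Everywhere, $|\epsilon|\le|W|+A$ and $|\epsilon'|\le|W'|+A$. So for fixed $A$, the difference $\mathbb E|\epsilon|^2-\mathbb E|\epsilon'|^2$ tends to $0$ with $\delta$, uniformly in $f,\mu,\mu'$. Choose $A$ large, then $\delta$ small. The reverse bound follows by symmetry. ∎

### B. Information on the next activation

Fix $n$ and a non-empty set $\mathcal B$ of schedules of length $n$. Put $D=-\log\mathbb P[\mathcal B]$. In this subsection the schedule is drawn *conditionally on $\mathcal B$*. The starting point is an arbitrary function of the whole schedule, with values in a fixed ball of radius $1$. Every $\zeta^k$ then takes finitely many values.

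Let $\mathcal F_k=\sigma(\xi^1,\dots,\xi^k)$. Let $q_k^\gamma$ be the law of $\xi^{k+1}$ given $\mathcal F_k$ and $\sqrt\gamma\,\zeta^k+W$. By the chain rule,

$$c(\gamma):=\sum_{k<n}\mathbb E\,\mathrm{KL}(q_k^\gamma\,\|\,p)=D+\sum_{k<n}I\bigl(\xi^{k+1};\sqrt\gamma\,\zeta^k+W\mid\mathcal F_k\bigr).\tag{10}$$

The function $c$ is non-decreasing, and $0\le c\le n\log(1/p_*)$.

**Lemma 5.** *For all $\gamma,\eta>0$ there is $C=C(\gamma,\eta,d,m,p_*)$ such that*

$$\Bigl(1-\frac m{2s}\Bigr)\,c(\gamma)\le D+\eta n+C .$$

*Proof.* Assume $\eta<1$ and take $\delta$ from Lemma 4. Choose $K$ with $d/(2K)\le\eta$ and $\mathbb P[|W|>\delta\sqrt K/2]\le\delta/4$. Let $N$ be an integer to be fixed below, and put $\gamma_i=\gamma(1+K^2)^i$. By the pigeonhole principle, some $i<N$ satisfies

$$c(\gamma_{i+1})-c(\gamma_i)\le n\log(1/p_*)/N .\tag{11}$$

Dilate the space by $\sqrt{K\gamma_i}$ and conjugate $\mathsf S$ accordingly, which preserves firm non-expansiveness. For a given $k$, write $Z=\sqrt{K\gamma_i}\,\zeta^k$ and $\xi=\xi^{k+1}$. Introduce a coarse, a medium and a fine observation:

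$$U=Z/\sqrt K+W_1,\qquad Y=Z+W_2,\qquad Y^\sharp=\sqrt K\,Z+W_3 .$$

Let $\mu$ be the law of $Z$ given $(\mathcal F_k,U)$, and $\mu'$ its law given $(\mathcal F_k,U,\xi)$. Set

$$I_k=I(Z;Y\mid\mathcal F_k),\qquad\Gamma_k=\tfrac m2\,\mathbb E\log b_\xi(\mu').$$

*Information balance.* The chain rule and Lemma 2 give

$$\begin{aligned}I_{k+1}&\le I(Z;U\mid\mathcal F_k,\xi)+\mathbb E\,\mathcal I(\hat{\mathsf T}_\xi\mu')\\&\le I(Z;U,Y\mid\mathcal F_k,\xi)+\Gamma_k\\&=I(Z;U,Y\mid\mathcal F_k)-I(\xi;U,Y\mid\mathcal F_k)+\Gamma_k\\&\le I_k+\eta-I(\xi;U\mid\mathcal F_k)+\Gamma_k .\end{aligned}$$

The last line uses $I(Z;U\mid Y,\mathcal F_k)\le\mathbb E|Z-Y|^2/(2K)\le\eta$. Now $I_n\ge0$, and $I_0\le K\gamma_N/2$ because $\zeta^0$ lies in a ball of radius $1$. Summing over $k$ and using (10), we obtain

$$c(\gamma_i)\le D+\eta n+K\gamma_N/2+\sum_{k<n}\Gamma_k .\tag{12}$$

*Replacing $\mu'$ by $\mu$.* Let $\tau_k$ be the total variation distance between the laws of $Y^\sharp$ under $\mu$ and under $\mu'$. The pair $(U,Y^\sharp)$ is equivalent to one observation of $\zeta^k$ at level $\gamma_{i+1}$. So Pinsker's inequality gives

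$$2\sum_k\mathbb E\tau_k^2\le\sum_kI(\xi;Y^\sharp\mid\mathcal F_k,U)=c(\gamma_{i+1})-c(\gamma_i).\tag{13}$$

Suppose $\tau_k\le\delta/2$. Couple the two versions of $Y^\sharp$ maximally. By the choice of $K$, the laws $\mu$ and $\mu'$ are then $\delta$-close, so $b_\xi(\mu')\le b_\xi(\mu)+\eta$. In all cases $b_\xi(\mu')\le1/p_*$ by Lemma 3. Therefore

$$\Gamma_k\le\tfrac m2\,\mathbb E\log(b_\xi(\mu)+\eta)+\tfrac m2\log\tfrac1{p_*\eta}\;\mathbb P[\tau_k>\delta/2].$$

By (11), (13) and Markov's inequality, the last terms sum to at most $\eta n$ for a suitable $N=N(\eta,d,m,p_*)$.

*Bounding the gain.* Given $(\mathcal F_k,U)$, the law $\mu$ is fixed and $\xi$ has law $q=q_k^{\gamma_i}$. Gibbs' inequality, then Minkowski's inequality and Lemma 3, give

$$s\sum_\ell q_\ell\log(b_\ell(\mu)+\eta)\le\mathrm{KL}(q\|p)+\log\sum_\ell p_\ell(b_\ell(\mu)+\eta)^s\le\mathrm{KL}(q\|p)+s\eta .$$

Hence $\sum_k\Gamma_k\le\frac m{2s}c(\gamma_i)+(\frac m2+1)\eta n$. Insert this in (12), use $c(\gamma)\le c(\gamma_i)$, and rename $\eta$. ∎

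### C. Main result

**Theorem 2 (Main result).** *Let Assumptions 1 and 2 hold. There is $c_0=c_0(m,p_*)>0$ and, for each $\varepsilon>0$, an integer $n_0=n_0(\varepsilon,d,m,p_*)$ with the following property. For every firmly non-expansive $\mathsf S$ with a fixed point, every ball $B$ of radius $R>0$ and every $n\ge n_0$,*

$$\mathbb P\left[\exists\,\zeta^0\in B:\ \log\frac{R^2+\Phi(\zeta^n)}{R^2+\Phi(\zeta^0)}+\alpha\sum_{k<n}\frac{r(\zeta^k)^2}{R^2+\Phi(\zeta^k)}\ge\varepsilon n\right]\le e^{-c_0\varepsilon^2n}.\tag{14}$$

*Proof.* By dilation, assume $R=1$. Define

$$h_\ell(\zeta)=\frac{\Phi(\hat{\mathsf T}_\ell\zeta)-\Phi(\zeta)+\alpha\,r(\zeta)^2}{1+\Phi(\zeta)} .$$

By (3), $\sum_\ell p_\ell h_\ell\le0$. Up to sign, each of the three terms of $h_\ell$ has the form $f^2/(1+\Phi)$, where $f$ is $p_*^{-1/2}$-Lipschitz and $f^2\le\Phi/p_*$. So $h_\ell$ is bounded by $A=6/p_*$ and is $A$-Lipschitz.

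Let $\mathcal B$ be the event in (14), assumed non-empty. For each schedule in $\mathcal B$, choose a starting point that witnesses it, and condition on $\mathcal B$. Since $\log t\le t-1$, we have $\sum_{k<n}h_{\xi^{k+1}}(\zeta^k)\ge\varepsilon n$.

Replace $\zeta^k$ by $\zeta^k+W/\sqrt\gamma$, and then the conditional law $q_k^\gamma$ by $p$. The Pinsker and Cauchy-Schwarz inequalities give

$$\varepsilon n\le nA\sqrt{d/\gamma}+A\sum_{k<n}\mathbb E\|q_k^\gamma-p\|_1\le nA\sqrt{d/\gamma}+A\sqrt{2n\,c(\gamma)} .$$

For $\gamma=4A^2d/\varepsilon^2$, this yields $c(\gamma)\ge\varepsilon^2n/(8A^2)$.

Put $c_0=(1-\frac m{2s})/(16A^2)$. Lemma 5 with $\eta=c_0\varepsilon^2/2$ gives $D\ge c_0\varepsilon^2n$ as soon as $n\ge C/\eta$. ∎

### D. Consequences

A deterministic schedule is *$p$-normal* if every word $\ell_1\dots\ell_n$ occurs in it with asymptotic frequency $p_{\ell_1}\cdots p_{\ell_n}$. Almost every i.i.d. schedule is $p$-normal. For uniform $p$, Champernowne's sequence is an explicit example.

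**Corollary 1.** *Fix a $p$-normal schedule. For every firmly non-expansive $\mathsf S$ with a fixed point, every bounded orbit of (1) satisfies*

$$\frac1N\sum_{k<N}\|\zeta^k-\mathsf S(\zeta^k)\|^2\to0 .$$

*Proof.* Let $B$ be a ball of radius $R$, centered at a fixed point, that contains the orbit. Take $n\ge n_0$, and let $\mathcal B$ be the set of words in (14).

Consider a window of $n$ consecutive steps. If its word is not in $\mathcal B$, the sum of the $r(\zeta^k)^2$ over the window is at most $2R^2(\varepsilon n+\log2)/\alpha$. In any case this sum is at most $nR^2$. Averaging over all windows and using normality,

$$\limsup_N\frac1N\sum_{k<N}r(\zeta^k)^2\le\frac{2R^2}\alpha\Bigl(\varepsilon+\frac{\log2}n\Bigr)+R^2e^{-c_0\varepsilon^2n}.$$

Let $n\to\infty$, then $\varepsilon\to0$. ∎

**Corollary 2.** *Suppose that $\operatorname{fix}(\mathsf S)$ is an affine subspace and that $\Phi\le\kappa r^2$ on $\mathsf Y$ for some $\kappa>0$. There is $a>0$ such that, almost surely, the orbit of every $\zeta^0$ converges to a fixed point $\zeta^\infty$ and, for every bounded set $B$,*

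$$\sup_{\zeta^0\in B}|\zeta^n-\zeta^\infty|=O(e^{-an/2}).$$

The hypotheses hold for every strict contraction. By Theorem 1, Assumption 2 therefore cannot be dropped.

*Proof.* Write $\operatorname{fix}(\mathsf S)=\zeta^\star+E$ and $\mathsf C=\mathsf I-\mathsf S$. Monotonicity gives $\langle\mathsf C\zeta,\zeta-\zeta^\star-e\rangle\ge0$ for all $e\in E$, so $\mathsf C\zeta\perp E$. Then

$$\|\mathsf C(\zeta+e)-\mathsf C\zeta\|^2\le\langle\mathsf C(\zeta+e)-\mathsf C\zeta,e\rangle=0 .$$

Thus the updates commute with translations by $E$.

Put $\varepsilon=\alpha/(4\kappa)$, and choose $a>0$ with $2a<\varepsilon$ and $da<c_0\varepsilon^2$. Let $n$ be large, let $R=e^{-an}$, and let $B_n$ be the ball of radius $n$ around $\zeta^\star$.

*Every orbit from $B_n$ enters $\{\Phi\le R^2\}$ before time $n$.* For an orbit that does not, the expression in (14) is at least $-2an-O(\log n)+2\varepsilon n\ge\varepsilon n$. Cover $B_n$ by at most $(3ne^{an})^d$ balls of radius $R$. The claim then fails with probability at most $(3n)^de^{(da-c_0\varepsilon^2)n}$.

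*Every orbit with $\Phi(\zeta^k)\le R^2$ for some $k<n$ has $\Phi(\zeta^n)\le2e^{-an}$.* If $n-k<\sqrt n$, this follows from $\Phi(\zeta^n)\le p_*^{-(n-k)}R^2$. Otherwise, translate $\zeta^k$ along $E$ into the ball of radius $R$ around $\zeta^\star$. Apply (14), with $a$ in place of $\varepsilon$, to this ball and to the schedule $\xi^{k+1},\dots,\xi^n$. Summing over $k$, the claim fails with probability at most $ne^{-c_0a^2\sqrt n}$.

Both failure probabilities are summable. So almost surely $\sup_{\zeta^0\in B_n}\Phi(\zeta^n)\le2e^{-an}$ for all large $n$. The result follows from $|\zeta^{n+1}-\zeta^n|^2\le\Phi(\zeta^n)/p_*$. ∎

## V. Random ADMM

We recall the setting of [1]. Agents $v\in V$ minimize $\sum_vf_v$ over a Euclidean space $\mathsf X$. The components $A_1,\dots,A_L$ cover $V$, and the union of the subgraphs they induce is connected. For $x\in\mathsf X^V$, let $f(x)=\sum_vf_v(x(v))$, and let $Mx$ list the restrictions of $x$ to the components.

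The blocks are $\mathsf Y_\ell=\mathsf X^{A_\ell}$. For $\rho>0$, each $\zeta$ splits orthogonally as $\lambda+\rho z$. Here $z$ is constant on each component, and $\lambda$ belongs to the space $\mathsf L$ of vectors with zero sum on each component. By [1, Lemma 4], the Douglas-Rachford resolvent is

$$\mathsf S(\zeta)=\lambda+\rho Mx,\qquad x=\operatorname*{argmin}_y\ f(y)+\langle\lambda,My\rangle+\tfrac\rho2\|My-z\|^2 .$$

The asynchronous ADMM is (1) with $\alpha=1$. An agent $v$ refreshes its estimate $x^k(v)$ whenever a component containing it is active.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and let each $f_v$ be strongly convex with a Lipschitz gradient. Almost surely, for all initial values simultaneously, every $x^k(v)$ converges to the minimizer of $\sum_vf_v$. The convergence is linear and uniform over bounded sets of initial values.*

*Proof.* We check the hypotheses of Corollary 2. Let $x^\star\in\mathsf X^V$ be constant and equal to the minimizer. Put $e=\zeta-\mathsf S(\zeta)=\rho(z-Mx)$. The optimality condition for $x$ is

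$$\nabla f(x)+M^*\lambda=M^*e .\tag{15}$$

By connectivity, $M^*\mathsf L$ is the orthogonal complement of the constant vectors. Setting $e=0$ in (15) therefore shows that

$$\operatorname{fix}(\mathsf S)=\{\lambda^\star+\rho Mx^\star:\ \lambda^\star\in\mathsf L,\ M^*\lambda^\star=-\nabla f(x^\star)\},$$

which is a non-empty affine subspace.

Choose the multiplier $\lambda^\star$ nearest to $\lambda$, and let $C$ denote constants independent of $\zeta$. By (15),

$$\|\lambda-\lambda^\star\|\le C\|M^*(\lambda-\lambda^\star)\|\le C(\|x-x^\star\|+\|e\|).$$

The vector $\lambda-\lambda^\star$ is orthogonal to $z$ and to $Mx^\star$. Hence, with $\sigma>0$ the modulus of strong convexity,

$$\begin{aligned}\sigma\|x-x^\star\|^2&\le\langle e-(\lambda-\lambda^\star),M(x-x^\star)\rangle\\&=\langle e,M(x-x^\star)\rangle+\rho^{-1}\langle\lambda-\lambda^\star,e\rangle\\&\le C\|e\|\,(\|x-x^\star\|+\|e\|).\end{aligned}$$

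So $\|x-x^\star\|\le C\|e\|$. The same bound follows for $\|\lambda-\lambda^\star\|$ and $\|z-Mx^\star\|$, which gives $\Phi\le\kappa r^2$.

By Corollary 2, $\|e\|$ decays linearly, uniformly on bounded sets, and so does $\|x-x^\star\|$. Almost surely, the last refresh of each agent before time $k$ occurs at time $k-o(k)$. The stored estimates thus converge linearly as well. ∎

## VI. Implementation Example

Take the edges of a connected graph as components, as in [1, Example 2]. When the edge $\ell=\{v,w\}$ is active, its endpoints compute $x(v)$ and $x(w)$ and exchange them. With $\bar x=(x(v)+x(w))/2$, iteration (1) reads

$$z_\ell\leftarrow z_\ell+\alpha(\bar x-z_\ell),\qquad\lambda_\ell(u)\leftarrow\lambda_\ell(u)+\alpha\rho\,(x(u)-\bar x)\quad(u\in\{v,w\}).$$

For $\mathsf X=\mathbb R$ the blocks are planes. Theorem 3 then covers the unmodified algorithm of [1] for every connected graph, every $\rho$ and all positive activation probabilities. A sequence of edges may be drawn once, made public, and used with initial values that depend on it in any way. For $\mathsf X=\mathbb R^N$, the same holds with $\alpha\le\sqrt{p_*}/(10N)$.

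The operator of Theorem 1 has large blocks and unequal probabilities. We have not determined the smallest block dimension at which Corollary 2 fails for $\alpha=1$. Nor have we determined whether exponential divergence can occur under uniform sampling, or for the unrelaxed ADMM with vector variables.

## References

[1] F. Iutzeler, P. Bianchi, P. Ciblat and W. Hachem, "Asynchronous distributed optimization using a randomized alternating direction method of multipliers," arXiv:1303.2837, 2013.

[2] P. L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping," *SIAM J. Optim.*, vol. 25, 2015; Part II, *Math. Program.*, vol. 174, 2019.

[3] P. Bianchi, W. Hachem and F. Iutzeler, "A coordinate descent primal-dual algorithm and application to distributed asynchronous optimization," arXiv:1407.0898, 2014.

[4] Z. Peng, Y. Xu, M. Yan and W. Yin, "ARock: an algorithmic framework for asynchronous parallel coordinate updates," arXiv:1506.02396, 2015.

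[5] E. Wei and A. Ozdaglar, "On the O(1/k) convergence of asynchronous distributed alternating direction method of multipliers," arXiv:1307.8254, 2013.

[6] N. Bastianello, R. Carli, L. Schenato and M. Todescato, "Asynchronous distributed optimization over lossy networks via relaxed ADMM: stability and linear convergence," arXiv:1901.09252, 2019.

[7] Y. T. Chow, T. Wu and W. Yin, "Cyclic coordinate update algorithms for fixed-point problems: analysis and applications," arXiv:1611.02456, 2016.

[8] P. Diaconis and D. Freedman, "Iterated random functions," *SIAM Review*, vol. 41, 1999.

[9] X.-M. Li and M. Scheutzow, "Lack of strong completeness for stochastic flows," *Ann. Probab.*, vol. 39, 2011.

[10] M. Scheutzow and S. Schulze, "Strong completeness and semi-flows for stochastic differential equations with monotone drift," *J. Math. Anal. Appl.*, vol. 446, 2017.

[11] D. Chemnitz, M. Engel and M. Scheutzow, "Stochastic flows with strong shear, Part I: strong completeness and set attractors," arXiv:2610.06321, 2026.

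[12] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[13] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[14] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," arXiv:0903.1945, 2009.

[15] F. Ledrappier, "Positivity of the exponent for stationary sequences of matrices," in *Lyapunov Exponents*, Lecture Notes in Math. 1186, Springer, 1986.

[16] H. Crauel, "Non-Markovian invariant measures are hyperbolic," *Stochastic Process. Appl.*, vol. 45, 1993.
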